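# Mean Field Credible Balls for Prediction are Conservative at Every Level Above $1-e^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Credible sets from Mean Field Variational Inference (MFVI) are usually regarded as too small to trust. We prove that the opposite holds for credible balls around the fitted regression function. In conjugate Bayesian Linear Regression (BLR), for every design, sample size, dimension and prior precision, the MFVI ball contains the exact posterior ball at every level of at least $1-e^{-2}\approx 86.5\%$. This statement is false at every lower level. The proof rests on a new inequality: the upper $\delta$-quantile of a weighted sum of $\chi^2_1$ variables is Schur-convex in the weights, in all dimensions, if and only if $\delta\le e^{-2}$. We determine exactly which spectral losses share the guarantee, and show that coverage can be arbitrarily small for all the others. In regular non-conjugate models, we show that 95% MFVI Hellinger balls are asymptotically valid confidence sets, with at most $1.96$ times the exact radius.

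## 1 Introduction

A main reason to compute a posterior is to report a set that contains the truth with a stated probability. When the posterior is too expensive, MFVI replaces it by the product distribution that is closest in reverse KL divergence (Blei et al., 2017). For Gaussian targets this shrinks every marginal variance (Turner and Sahani, 2011; Margossian and Saul, 2023), and the resulting intervals undercover (Wang and Titterington, 2005; Wang and Blei, 2019).

Odgers et al. (2026) found that predictions behave differently. In BLR, the predictive variance of MFVI, averaged over the training inputs, is at least that of the exact posterior. This suggests that some uncertainty statements made by MFVI might be valid with no correction. An inequality between averages cannot establish this, because coverage depends on quantiles, and MFVI still underestimates the variance in some directions. In this paper we show that such a guarantee exists, and find the exact range of levels for which it holds.

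**Illustrative example.** Take a flat prior, unit noise, and two features of unit norm with inner product $\rho$. As $\rho\to1$, the coverage of the 95% MFVI interval for either coefficient tends to zero. Now consider the squared distance of the fitted values from their posterior mean. Its exact posterior law is that of $Z_1^2+Z_2^2$, for independent standard normals, with 95% quantile $5.99$. Its MFVI law is that of $(1+\rho)Z_1^2+(1-\rho)Z_2^2$, whose 95% quantile tends to $7.68$. The coverage of the MFVI ball therefore tends to 97.9%. The two laws have the same mean, so average predictive variance does not detect this effect.

**A Cold Posterior Effect for every design.** Odgers et al. (2026) propose variance overestimation as one cause of the Cold Posterior Effect (Wenzel et al., 2020), and observe that temperatures below one best match the exact predictions on the training data. We prove a version of this for credible balls: at levels of at least $1-e^{-2}$, the temperature that calibrates the MFVI ball never exceeds one.

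**Contributions.**

- We prove a finite-sample coverage guarantee for MFVI with no restriction on the correlations between features, and show that its threshold $1-e^{-2}$ is sharp (Theorem 3.3).
- We find exactly which upper quantiles of Gaussian quadratic forms, and of gamma sums of any common shape, are Schur-convex (Theorem 3.2).
- We classify the spectral losses for which MFVI is conservative (Theorem 3.4).
- We extend the guarantee to regular non-conjugate models (Theorem 3.6) and, with an explicit correction, to new inputs (Corollary 4.2).

## 2 Related Work

**Predictive variance of VI.** The closest work is Odgers et al. (2026), who prove overestimation along the first principal component and on average over the training inputs. Our Lemma 3.1 interpolates between these two results and uses their harmonic mean formula for the MFVI variances. Harvey et al. (2026) prove average overestimation for a low-rank plus diagonal family. These results concern variances and do not give coverage.

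**Coverage of variational credible sets.** Wang and Blei (2019) and Han and Yang (2019) derive Gaussian limits for mean field posteriors, which explain the undercoverage of parameter intervals. Positive results are known asymptotically in particular regimes, including sparse spectral Gaussian processes (Nieman et al., 2023) and some projections in regression with weak signal (Lee et al., 2025). We know of no earlier coverage guarantee for uncorrected MFVI that holds for all designs.

**Gaussian quadratic forms.** Bock et al. (1987) compared weighted gamma sums under majorization. For two summands they found the threshold beyond which the tails are ordered, and $e^{-2}$ is the $\chi^2_2$ tail probability at that threshold. Diaconis and Perlman (1990) studied where two such distribution functions cross when one weight vector is constant. Yu (2017) showed that in general $\chi^2_1$ sums can cross several times. Székely and Bakirov (2003) found the extremal tails at a fixed mean.

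For arbitrary pairs of weight vectors ordered by majorization, Bakirov (1995) ordered the tails beyond twice the mean, and Roosta-Khorasani and Székely (2015) extended this to all shapes. That region is too remote for credible sets: already for $\chi^2_8$, the 95% quantile is less than twice the mean. Hallman (2024) conjectures a better threshold in terms of effective rank. We measure the threshold by its tail probability and determine it exactly.

We take from this literature the reduction to the mode of an auxiliary gamma sum, and the idea of differentiating that mode in the weights. The new step is a sharp lower bound on the probability of exceeding the mode (Proposition A.3).

## 3 MFVI Prediction Balls Contain the Exact Posterior Balls

**Problem Statement.** Let $Y=X\theta+\epsilon$, where $X\in\mathbb R^{N\times P}$, $\epsilon\sim N(0,\sigma^2 I)$ with $\sigma$ known, and $\theta\sim N(0,\alpha^{-1}I)$. Write $G=X^\top X$ and assume $G\neq0$. We allow the flat prior $\alpha=0$ when $G$ is invertible.

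**True Posterior.** The posterior is $N(\mu,\Sigma)$, with
$$\Sigma^{-1}=\Lambda=\alpha I+G/\sigma^2,\qquad \mu=\Sigma X^\top Y/\sigma^2 .$$

**The variational posterior.** Fix a partition of the coordinates into blocks, and let $\Lambda_0$ be the block diagonal part of $\Lambda$. Singleton blocks give ordinary MFVI. If $q$ has independent blocks, mean $m$ and finite second moments, then
$$D_{KL}\big(q\,\|\,N(\mu,\Sigma)\big)=D_{KL}\big(q\,\|\,N(m,\Lambda_0^{-1})\big)+\tfrac12(m-\mu)^\top\Lambda(m-\mu)+\tfrac12\log\frac{\det\Lambda_0}{\det\Lambda}. \tag{1}$$
The unique minimiser is therefore $N(\mu,S^*)$ with $S^*=\Lambda_0^{-1}$.

**Credible balls.** Let $\delta\in(0,1)$. For a loss matrix $A\succeq0$ and a covariance $C\succ0$, let $r_\delta^2(A,C)$ be the $(1-\delta)$-quantile of $(\theta-\mu)^\top A(\theta-\mu)$ under $N(\mu,C)$. Define
$$B_\delta(A,C)=\{\theta:(\theta-\mu)^\top A(\theta-\mu)\le r^2_\delta(A,C)\}.$$
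The choice $A=G$ gives the *prediction ball*, which bounds $\sum_n(x_n^\top\theta-x_n^\top\mu)^2$. This is the usual credible ball for a regression function in the empirical $L^2$ norm.

For $\lambda\in[0,\infty)^n$, let $\tau_\delta(\lambda)$ be the $(1-\delta)$-quantile of $\sum_k\lambda_kZ_k^2$. Then
$$r_\delta^2(A,C)=\tau_\delta(\operatorname{eig}(AC)). \tag{2}$$
We write $z_\delta$ for the $(1-\delta)$-quantile of $|Z_1|$, so $z_{0.05}\approx1.96$.

We write $\eta\prec_w\lambda$ if, for every $m$, the sum of the $m$ largest entries of $\eta$ is at most the corresponding sum for $\lambda$. If the totals are also equal, we write $\eta\prec\lambda$. A function is Schur-convex if it is nondecreasing for $\prec$.

### 3.1 Theoretical Analysis of Credible Balls from MFVI

We first compare the two spectra in (2), then turn that comparison into one between quantiles. Together these give the main theorem. Proofs are in Appendix A.

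**MFVI enlarges every leading sum of predictive eigenvalues.** A *spectral loss* is a rule $A=\Lambda\varphi(\Lambda)$, where $\varphi$ is a nonnegative function on $[\alpha,\infty)\setminus\{0\}$. Prediction loss has $\varphi(s)=\sigma^2(1-\alpha/s)$, which is nondecreasing. Euclidean parameter loss has $\varphi(s)=1/s$, which is decreasing.

**Lemma 3.1.** *If $\varphi$ is nondecreasing and $A=\Lambda\varphi(\Lambda)$, then $\operatorname{eig}(A\Sigma)\prec_w\operatorname{eig}(AS^*)$.*

**Larger leading sums give larger upper quantiles.** Making the weights less equal increases the variance of $\sum_k\lambda_kZ_k^2$, but it can lower the median. The next theorem identifies the quantiles that can never decrease.

**Theorem 3.2 (Sharp quantile comparison).**

1. *If $\delta\le e^{-2}$, then for every $n$ and all $\eta,\lambda\in[0,\infty)^n$,*
$$\eta\prec_w\lambda\quad\Longrightarrow\quad\tau_\delta(\eta)\le\tau_\delta(\lambda).$$
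*The inequality is strict if $\sum_k\eta_k<\sum_k\lambda_k$.*
2. *If $\delta>e^{-2}$, then $\tau_\delta(1+\rho,1-\rho)<\tau_\delta(1,1)$ for all sufficiently small $\rho>0$.*

*If the $Z_k^2$ are replaced by i.i.d. gamma variables of shape $a>0$, both statements hold with $e^{-2}$ replaced by $\delta_a=\Pr(\mathrm{Gamma}(2a,1)>2a+1)$.*

The proof minimises a tail probability over all weight vectors. At a minimiser, a certain function must vanish at every positive weight. We show that this function solves a first-order differential equation which permits at most two zeros. This reduces the problem in any dimension to two weights, which then have to be equal.

**MFVI is conservative for prediction.** We can now state the main result.

**Theorem 3.3.**

1. *If $\delta\le e^{-2}$, then for every $X$, $Y$, $\sigma$, $\alpha$ and every partition into blocks,*
$$B_\delta(G,\Sigma)\subseteq B_\delta(G,S^*).$$
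2. *If $\delta>e^{-2}$, then for every $\sigma$ and $\alpha$ there is a design with $P=2$ for which the prediction ball of ordinary MFVI has exact posterior probability less than $1-\delta$.*

In particular, the 90%, 95% and 99% MFVI prediction balls have at least their stated posterior probability on every dataset. They also inherit every frequentist coverage guarantee of the exact ball. For the flat prior, $\|X(\mu-\theta)\|^2/\sigma^2\sim\chi^2_P$ under repeated sampling, so
$$\Pr\nolimits_\theta\big(\theta\in B_\delta(G,S^*)\big)\ge1-\delta\qquad\text{for every }\theta\in\mathbb R^P\text{ and }\delta\le e^{-2}.$$
Part 1 also covers any nondegenerate Gaussian prior with independent blocks. An affine change of variables in each block makes the prior standard, and preserves both the variational family and the differences $X(\theta-\mu)$.

**A spectral loss is either always covered or can lose all coverage.** The next result places the failure in parameter space and the guarantee for prediction under one criterion.

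**Theorem 3.4.** *Fix $\alpha$, $\sigma$ and a spectral loss $A=\Lambda\varphi(\Lambda)$.*

1. *If $\varphi$ is nondecreasing, then $B_\delta(A,\Sigma)\subseteq B_\delta(A,S^*)$ for every design, every partition and every $\delta\le e^{-2}$.*
2. *Otherwise, there is a sequence of designs along which, for ordinary MFVI and every $\delta\in(0,1)$, the exact posterior probability of $B_\delta(A,S^*)$ tends to zero.*

**Other Gaussian families are conservative in the posterior norm.** The ball $B_\delta(\Lambda,\Sigma)$ is the highest posterior density region. For this loss, it is enough that the variational family is closed under rescaling the covariance.

**Proposition 3.5.** *Let $S$ minimise $D_{KL}(N(\mu,S)\,\|\,N(\mu,\Sigma))$ over a set of positive definite matrices that is closed under multiplication by positive scalars. If $\delta\le e^{-2}$, then $B_\delta(\Lambda,\Sigma)\subseteq B_\delta(\Lambda,S)$.*

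This includes isotropic, Kronecker-factored and low-rank plus diagonal families. Although reverse KL is described as mode-seeking, each of these approximations puts at least 5% of its mass outside the exact 95% region. For the flat prior, the two balls in the proposition are prediction balls.

**The guarantee holds asymptotically without conjugacy.** Consider i.i.d. observations from $p_{\theta_0}$, in a model $\{p_\theta:\theta\in\mathbb R^P\}$ with $P$ fixed. We make three assumptions.

- **(R1)** The model is differentiable in quadratic mean at $\theta_0$, with Fisher information $J\succ0$.
- **(R2)** An estimator $\hat\theta_N$ satisfies $\sqrt N(\hat\theta_N-\theta_0)\Rightarrow N(0,J^{-1})$.
- **(R3)** Almost surely, the posterior density $\pi_N$ of $h=\sqrt N(\theta-\hat\theta_N)$ converges pointwise to the $N(0,J^{-1})$ density, and for some $K<\infty$ we have $|\log\pi_N(h)|\le K(1+\|h\|^2)$ for all $h$ and all large $N$.

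Condition (R3) is a Bernstein–von Mises statement about the exact posterior only. All three conditions hold for logistic regression with a Gaussian prior and bounded covariates whose second moment matrix is invertible.

Let $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}$ be the Hellinger distance between the distributions that two parameters predict for a new observation. The *Hellinger ball* of a distribution on $\theta$ is the smallest set $\{\theta:H(\theta,\hat\theta_N)\le r\}$ to which it gives mass at least $1-\delta$.

**Theorem 3.6.** *Assume (R1)–(R3) and let $\delta\le e^{-2}$. Let $q_N$ minimise the reverse KL divergence to the posterior, either over all distributions with independent blocks or over the Gaussian ones. Then:*

1. *The probability that the Hellinger ball of $q_N$ contains $\theta_0$ converges to a limit of at least $1-\delta$.*
2. *The ratio of its radius to that of the exact posterior's Hellinger ball converges in probability to a constant in $[1,z_\delta]$.*

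Neither bound depends on $P$ or on the conditioning of $J$.

## 4 The Temperature that Calibrates MFVI is Cold

**Calibration at the training inputs.** Applying MFVI to the cold posterior, which is proportional to $p(\theta\mid X,Y)^{1/T}$, gives $N(\mu,TS^*)$ (Odgers et al., 2026). Its prediction ball equals the exact one at the single temperature $T_\delta$ below. For comparison, $T_{\rm var}$ matches the average predictive variance:
$$T_\delta=\frac{r_\delta^2(G,\Sigma)}{r_\delta^2(G,S^*)},\qquad T_{\rm var}=\frac{\operatorname{Tr}(G\Sigma)}{\operatorname{Tr}(GS^*)}.$$

**Corollary 4.1.** *If $\delta\le e^{-2}$, then $T_{\rm var}/z_\delta^2\le T_\delta\le1$. If also $\alpha>0$ and $S^*\ne\Sigma$, then $T_\delta<1$.*

For the flat prior $T_{\rm var}=1$, so the uncorrected MFVI radius is between $1$ and $z_\delta$ times the exact radius.

**Calibration at new inputs.** Let $\Gamma=\mathbb E[xx^\top]$ be the population second moment, so that $A=\Gamma$ measures squared prediction error at a new input. Some correction is now unavoidable. If $\Gamma=I$, this loss is parameter loss, which falls under part 2 of Theorem 3.4. The correction needed is controlled by the sampling error of the precision matrix.

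**Corollary 4.2.** *Let $\bar\Lambda=\alpha I+N\Gamma/\sigma^2$, and suppose $(1-\varepsilon)\bar\Lambda\preceq\Lambda\preceq(1+\varepsilon)\bar\Lambda$ with $0\le\varepsilon<1$. If $\delta\le e^{-2}$, then*
$$B_\delta(\Gamma,\Sigma)\subseteq B_\delta(\Gamma,TS^*)\qquad\text{for }T=\frac{1+\varepsilon}{1-\varepsilon}.$$

For i.i.d. centred Gaussian inputs, let $d=\operatorname{Tr}(N\Gamma\bar\Lambda^{-1})/\sigma^2$ be the effective dimension. If $t\ge1$ and $d+t\le N$, the matrix inequalities hold with $\varepsilon=K\sqrt{(d+t)/N}$ and probability at least $1-e^{-t}$, for an absolute constant $K$. The correction thus vanishes when $d/N\to0$, however large $P$ is.

## 5 Examples

Both examples use ordinary MFVI with $\alpha=0$ and $\sigma=1$.

### 5.1 Pathological example: Equicorrelated features

Let $G=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. Then $S^*=I$, and $GS^*$ has one eigenvalue $1+(P-1)\rho$ and $P-1$ eigenvalues $1-\rho$. By the law of large numbers, as $P\to\infty$,
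$$r_\delta^2(G,\Sigma)/P\to1,\qquad r_\delta^2(G,S^*)/P\to1+\rho(z_\delta^2-1).$$
Taking $\rho$ close to one shows that the factor $z_\delta$ in the radius bound cannot be improved. The example also shows how badly low levels can fail. If $z_\delta<1$, that is, at levels below about 68.3%, the coverage of the MFVI ball tends to zero.

### 5.2 Pointwise intervals

Let the rows of $X$ be the $P\ge2$ coordinate vectors and the vector $t\mathbf 1$. At each coordinate vector, the MFVI predictive variance is $1/(1+t^2)$, while the exact variance is
$$1-\frac{t^2}{1+Pt^2}\ge1-\frac1P .$$
As $t\to\infty$, pointwise MFVI intervals lose all coverage at $P$ of the $P+1$ training inputs. Theorem 3.3 is a statement about the fitted values jointly, and has no pointwise analogue.

## 6 Conclusion

In conjugate regression, MFVI prediction balls are conservative for every design exactly when the level is at least $1-e^{-2}$. The same levels give asymptotically valid Hellinger balls in regular models. Whether mean field uncertainty can be trusted therefore depends on the loss and on the level, and for spectral losses Theorem 3.4 gives a complete criterion at the usual levels. Our finite-sample results assume fixed hyperparameters. The asymptotic result does not cover singular models such as neural networks, or families that also factorise over local latent variables.

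## Impact Statement

These results identify uncertainty statements from MFVI that are reliable. They should not be used to justify MFVI intervals for single coefficients or single predictions.

## A Proofs of results

### A.1 MFVI enlarges every leading sum of predictive eigenvalues

*Proof of Lemma 3.1.* Write $\Lambda=\sum_js_jv_jv_j^\top$ with $v_j$ orthonormal and $s_1\ge\dots\ge s_P$. The eigenvalues of $A\Sigma$ are $\varphi(s_1)\ge\dots\ge\varphi(s_P)$.

Choose an orthonormal eigenbasis $e_1,\dots,e_P$ of $\Lambda_0$ with each vector supported in one block. Put $w_{pj}=(e_p^\top v_j)^2$. The rows and columns of $w$ sum to one. Since $e_p^\top\Lambda_0e_p=e_p^\top\Lambda e_p$,
$$S^*=\sum_p\frac{e_pe_p^\top}{\sum_jw_{pj}s_j}.$$

Fix $m$ and let $y_j=\varphi(s_j)\mathbf 1\{j\le m\}$. By Ky Fan's maximum principle, the $m$ largest eigenvalues of $A^{1/2}S^*A^{1/2}$ sum to at least
$$\sum_{j\le m}s_j\varphi(s_j)\,v_j^\top S^*v_j=\sum_p\frac{\sum_jw_{pj}s_jy_j}{\sum_jw_{pj}s_j}\ \ge\ \sum_p\sum_jw_{pj}y_j=\sum_{j\le m}\varphi(s_j).$$
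The inequality is Chebyshev's sum inequality, which applies because $s_j$ and $y_j$ are both nonincreasing in $j$. ∎

### A.2 Identities for gamma sums

Let $\mathcal C=[0,\infty)^n\setminus\{0\}$. A *gamma sum* is a variable $V=\sum_k\lambda_k\xi_k$, where $\lambda\in\mathcal C$ and the $\xi_k\sim\mathrm{Gamma}(b_k,1)$ are independent. Write $F_V$ and $f_V$ for its distribution function and density. The letters $E,E',E_1,E_2$ denote standard exponential variables, independent of each other and of everything else. Adding $\lambda_kE$ to $V$ has the same effect on its law as raising $b_k$ by one.

We use the following published fact (Székely and Bakirov, 2003, Theorem 4; Roosta-Khorasani and Székely, 2015, Theorem 4 and Lemma 5). The density $f_V$ is positive and analytic on $(0,\infty)$. There is a unique $M\ge0$, the mode, such that $f_V$ is nondecreasing on $(0,M)$ and nonincreasing on $(M,\infty)$.

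**Lemma A.1.** *The function $F_V(x)$ is smooth in $(x,\lambda)\in(0,\infty)\times\mathcal C$, with one-sided derivatives on the boundary. For $x>0$ and $s,t\ge0$,*
$$F_V=F_{V+tE}+tf_{V+tE},\qquad f_V=(1+t\partial_x)f_{V+tE}, \tag{3}$$
$$(t-s)f_{V+tE+sE'}=tf_{V+tE}-sf_{V+sE}, \tag{4}$$
$$xf_V=\sum_kb_k\lambda_kf_{V+\lambda_kE}, \tag{5}$$
$$\partial F_V/\partial\lambda_k=-b_kf_{V+\lambda_kE}. \tag{6}$$

*Proof.* The Laplace transform of $f_V$ is $L(\zeta)=\prod_k(1+\lambda_k\zeta)^{-b_k}$, and that of $F_V$ is $L/\zeta$. Adding $tE$ divides both by $1+t\zeta$. Partial fractions give (4) and the first identity in (3), and differentiating in $x$ gives the second. The formula $-L'=\sum_kb_k\lambda_kL/(1+\lambda_k\zeta)$ gives (5).

By (3) and (5),
$$f_V=x^{-1}\sum_kb_k(F_V-F_{V+\lambda_kE}). \tag{7}$$
Distribution functions of gamma sums are jointly continuous in $(x,\lambda)$, so by (7) their densities are too. Now integrate $\partial_{\lambda_k}L/\zeta=-b_kL/(1+\lambda_k\zeta)$ over an interval of values of $\lambda_k$ and invert the transform. This gives (6) in integrated form, and continuity gives (6) itself.

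By (6) and (7), each first partial derivative of $F_V$ is a linear combination of distribution functions of gamma sums with the same weights, with coefficients polynomial in $1/x$. Smoothness follows by induction. ∎

For a smooth function $c$, write $c[t,s]=(c(t)-c(s))/(t-s)$, with $c[t,t]=c'(t)$.

**Lemma A.2.** *Let $W$ be a gamma sum with weights $\lambda_k$, shapes $b_k$, density $f$ and mode $M>0$. For $t\ge0$ define*
$$f_t=f_{W+tE},\qquad c(t)=-\frac{f_t''(M)}{f(M)},\qquad\kappa=\sum_kb_k\lambda_k-M,$$
*where primes on densities denote derivatives in $x$. Then $c$ is smooth and positive on $[0,\infty)$, and*
$$f_t(M)=(1-t^2c(t))f(M),\qquad f_t'(M)=tc(t)f(M), \tag{8}$$
$$\sum_kb_k\lambda_k^2c(\lambda_k)=1,\qquad\sum_kb_k\lambda_k^3c(\lambda_k)=\kappa>0, \tag{9}$$
$$t^2c'(t)+(3t+\kappa)c(t)+\sum_kb_k\lambda_k^2\,c[t,\lambda_k]=0. \tag{10}$$

*Proof.* Smoothness follows from Lemma A.1. By (3), $f=f_t+tf_t'$, and so $0=f'(M)=f_t'(M)+tf_t''(M)$. These two equations give (8). For $t>0$ we have $f_t(M)=\mathbb Ef(M-tE)<f(M)$, so $c(t)>0$.

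Evaluate (5) and its first two derivatives at $x=M$, and use (8). This gives, in turn,
$$M=\sum_kb_k\lambda_k\big(1-\lambda_k^2c(\lambda_k)\big),\qquad 1=\sum_kb_k\lambda_k^2c(\lambda_k),\qquad Mc(0)=\sum_kb_k\lambda_kc(\lambda_k).$$
These prove (9) and $c(0)>0$.

Next apply (5) to $W+tE$ and differentiate twice:
$$2f_t'+xf_t''=\sum_kb_k\lambda_kf''_{W+tE+\lambda_kE'}+tf''_{W+tE+tE'}.$$
By (4), $-f''_{W+tE+sE'}(M)/f(M)=c(t)+s\,c[t,s]$ for $s\ne t$, and by continuity also for $s=t$. Evaluating at $M$ gives
$$(2t-M)c(t)=-\sum_kb_k\lambda_k\big(c(t)+\lambda_kc[t,\lambda_k]\big)-t\big(c(t)+tc'(t)\big),$$
which rearranges to (10). ∎

### A.3 Larger leading sums give larger upper quantiles

Fix $a>0$ and $n\ge2$. Let $Q=\sum_k\lambda_k\xi_k$ with all shapes equal to $a$, and set
$$W=Q+\lambda_1E_1+\lambda_2E_2 .$$
Thus $W$ has shapes $b_1=b_2=a+1$ and $b_k=a$ for $k\ge3$. Let $f$ be the density of $W$ and $M(\lambda)$ its mode. Write $g=f_Q$, $g_t=f_{Q+tE}$ and $\partial_k=\partial/\partial\lambda_k$.

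**Proposition A.3.** *For every $\lambda\in\mathcal C$,*
$$\Psi(\lambda):=\Pr\big(Q>M(\lambda)\big)\ \ge\ \delta_a .$$

*Proof.* At $\lambda=(1,1,0,\dots,0)$ we have $Q\sim\mathrm{Gamma}(2a,1)$ and $W\sim\mathrm{Gamma}(2a+2,1)$. Hence $M=2a+1$ and $\Psi=\delta_a$. We show that $\Psi$ has a minimiser, and that every minimiser is a multiple of this point.

*Step 1: a minimiser exists.* Since $F_W$ is convex on $[0,M]$, we have $\mathbb EW\ge M/2$. So $M(\lambda)$ is locally bounded. Suppose $\lambda^j\to\lambda\in\mathcal C$ and $M(\lambda^j)\to m$. The densities converge pointwise on $(0,\infty)$, so the limit is nondecreasing on $(0,m)$ and nonincreasing on $(m,\infty)$. Thus $m=M(\lambda)$, and $M$ is continuous.

As $Q$ has no atoms, $\Psi$ is continuous. It is also invariant under rescaling $\lambda$, so it attains its minimum on $\mathcal C$. Fix a minimiser $\lambda$. Since $\Psi(\lambda)\le\delta_a<1$, we have $M>0$, and Lemma A.2 applies to $W$.

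*Step 2: first-order conditions.* Put $\Pi(t)=(t-\lambda_1)(t-\lambda_2)$. By (3), $g_t=(1+\lambda_1\partial_x)(1+\lambda_2\partial_x)f_t$. With (8) this gives
$$g_t(M)=\big(1-\Pi(t)c(t)\big)f(M). \tag{11}$$
Define
$$D=\frac{g(M)}{c(0)f(M)}=\frac1{c(0)}-\lambda_1\lambda_2>0,\qquad u(t)=1-\big(\Pi(t)+D\big)c(t).$$
Note that $u(0)=0$.

We have $f'(M)=0$ and $f''(M)<0$, and (6) gives $\partial_kf'=-b_kf''_{\lambda_k}$. Implicit differentiation, one-sided if $\lambda_k=0$, yields $\partial_kM=b_kc(\lambda_k)/c(0)$. By (6) again, $\partial_k\Psi=a\,g_{\lambda_k}(M)-g(M)\,\partial_kM$. Substituting (11),
$$\frac{\partial_k\Psi}{f(M)}=a\big(1-\Pi(\lambda_k)c(\lambda_k)\big)-b_kDc(\lambda_k)=\begin{cases}(a+1)u(\lambda_k)-1,&k=1,2,\\ a\,u(\lambda_k),&k\ge3.\end{cases}$$

If $\lambda_1$ or $\lambda_2$ were zero, the corresponding right derivative would be $-f(M)<0$, contradicting minimality. So both are positive. The derivative in every positive coordinate vanishes. Since also $u(0)=0$, we obtain
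$$u(\lambda_1)=u(\lambda_2)=\frac1{a+1},\qquad u(\lambda_k)=0\quad\text{for all }k\ge3. \tag{12}$$

*Step 3: a differential equation for $u$.* Let $\ell=\lambda_1+\lambda_2$. The product rule gives $u'=-(\Pi+D)c'-\Pi'c$ and
$$u[t,s]=-\big(\Pi(t)+D\big)c[t,s]-(t+s-\ell)c(s).$$
Using (10), (9) and $(\Pi+D)c=1-u$, we find
$$t^2u'+\sum_kb_k\lambda_k^2u[t,\lambda_k]=(3t+\kappa)(1-u)-t^2\Pi'c-(t+\kappa-\ell).$$
Equivalently,
$$t^2u'+(3t+\kappa)u+\sum_kb_k\lambda_k^2u[t,\lambda_k]=2t+\ell-t^2\Pi'c. \tag{13}$$

Now let $t>0$ differ from every $\lambda_k$. By (12), and because $\lambda_i^2/(t-\lambda_i)=t^2/(t-\lambda_i)-t-\lambda_i$,
$$\sum_k\frac{b_k\lambda_k^2u(\lambda_k)}{t-\lambda_k}=\sum_{i=1}^2\frac{\lambda_i^2}{t-\lambda_i}=t^2\frac{\Pi'}{\Pi}-2t-\ell .$$
Substituting into (13) cancels the term $2t+\ell$ and leaves
$$t^2u'+\Big(3t+\kappa+\sum_k\frac{b_k\lambda_k^2}{t-\lambda_k}\Big)u=t^2\frac{\Pi'}{\Pi}(1-\Pi c)=t^2\frac{\Pi'}{\Pi}(u+Dc).$$
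Divide by $t^2$. Use $\sum_kb_k=na+2$, the definition of $\kappa$, and
$$\frac{\lambda_k^2}{t^2(t-\lambda_k)}=\frac1{t-\lambda_k}-\frac1t-\frac{\lambda_k}{t^2}.$$
The result is
$$u'+\Big(\frac{1-na}{t}-\frac M{t^2}+\sum_{k=1}^n\frac a{t-\lambda_k}\Big)u=Dc\,\frac{\Pi'}{\Pi}.$$
With the integrating factor $\omega(t)=t^{1-na}e^{M/t}\prod_k|t-\lambda_k|^a$, this reads
$$(\omega u)'(t)=D\,\omega(t)\,c(t)\Big(\frac1{t-\lambda_1}+\frac1{t-\lambda_2}\Big). \tag{14}$$

*Step 4: only two weights are positive.* By symmetry assume $\lambda_2\le\lambda_1$. The function $\omega u$ is continuous on $(0,\infty)$. It vanishes at every positive $\lambda_k$, because $\omega$ does. Away from these finitely many points, (14) holds and $D\omega c>0$. Hence $\omega u$ is

- strictly decreasing on $(0,\lambda_2]$,
- strictly increasing on $[\lambda_2,\ell/2]$ and strictly decreasing on $[\ell/2,\lambda_1]$, if $\lambda_2<\lambda_1$,
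- strictly increasing on $[\lambda_1,\infty)$.

Since it vanishes at $\lambda_1$ and $\lambda_2$, it is positive everywhere else on $(0,\infty)$. A positive $\lambda_k$ with $k\ge3$ would therefore equal $\lambda_1$ or $\lambda_2$. This is impossible by (12). So $\lambda_k=0$ for all $k\ge3$.

*Step 5: the two weights are equal.* By (12), $c(\lambda_1)=c(\lambda_2)=c_*$, where $c_*=a/((a+1)D)$. Let $t>0$ be any point with $c(t)=c_*$. For $i=1,2$, the divided difference $c[t,\lambda_i]$ is zero if $t\ne\lambda_i$, and is $c'(t)$ otherwise. So (10) becomes
$$\Big(t^2+\sum_{i\le2:\ \lambda_i=t}b_i\lambda_i^2\Big)c'(t)=-(3t+\kappa)c_*<0 .$$
Thus $c'<0$ at every point of $(0,\infty)$ where $c=c_*$. There is at most one such point, since at a first return to this level the derivative would be nonnegative. Therefore $\lambda_1=\lambda_2$, and the minimum of $\Psi$ is $\delta_a$. ∎

*Proof of Theorem 3.2.* We prove the statement for shape $a$. The $\chi^2_1$ case follows because $Z_k^2/2\sim\mathrm{Gamma}(1/2,1)$ and $\delta_{1/2}=e^{-2}$. The cases $n=1$ and $\eta=0$ are immediate.

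Let $\tau(\lambda)>0$ be the $(1-\delta)$-quantile of $Q$. Implicit differentiation of $F_Q(\tau)=1-\delta$ with (6) gives
$$\partial_k\tau=a\,g_{\lambda_k}(\tau)/g(\tau)>0 .$$
By (3), $g_{\lambda_1}=f+\lambda_2f'$ and $g_{\lambda_2}=f+\lambda_1f'$. Hence
$$\partial_1\tau-\partial_2\tau=-a(\lambda_1-\lambda_2)\,f'(\tau)/g(\tau). \tag{15}$$

Suppose $\delta\le\delta_a$. Proposition A.3 gives $\Pr(Q>\tau)\le\Pr(Q>M)$, so $\tau\ge M$ and $f'(\tau)\le0$. By (15) and symmetry, moving any two weights towards each other with their sum fixed cannot increase $\tau$.

If $\eta\prec_w\lambda$, there is a vector $\eta'\prec\lambda$ with $\eta\le\eta'$ coordinatewise, and $\eta'$ is reached from $\lambda$ by finitely many such moves and a permutation (Marshall et al., 2011, Chapters 2 and 5). Thus $\tau(\eta)\le\tau(\eta')\le\tau(\lambda)$. The first inequality is strict if the totals of $\eta$ and $\lambda$ differ.

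Suppose instead $\delta>\delta_a$. At $\lambda=(1,1)$ we have $0<\tau<2a+1$, where the $\mathrm{Gamma}(2a+2,1)$ density has positive derivative. By continuity, $f'(\tau)>0$ near $(1,1)$. By (15), $\tau(1+\rho,1-\rho)$ is strictly decreasing for small $\rho\ge0$. ∎

We record one consequence for $\chi^2_1$ sums. For $\delta\le e^{-2}$,
$$\sum_k\lambda_k\ \le\ \tau_\delta(\lambda)\ \le\ z_\delta^2\sum_k\lambda_k. \tag{16}$$
For the upper bound, which also follows from Székely and Bakirov (2003), compare $\lambda$ with $(\sum_k\lambda_k,0,\dots,0)$. For the lower bound, pad $\lambda$ with zeros to length $m$, compare it with the constant vector of the same total, and let $m\to\infty$.

### A.4 MFVI is conservative for prediction

*Proof of Theorems 3.3 and 3.4.* Part 1 of both theorems follows from (2), Lemma 3.1 and part 1 of Theorem 3.2.

For part 2 of Theorem 3.3, choose $\rho\in(0,1)$ with $\tau_\delta(1+\rho,1-\rho)<\tau_\delta(1,1)$. Take a design with $G=s\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. As $s\to\infty$,
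$$\operatorname{eig}(GS^*)\to\sigma^2(1+\rho,1-\rho),\qquad\operatorname{eig}(G\Sigma)\to\sigma^2(1,1).$$
By continuity of $\tau_\delta$, the MFVI radius is strictly smaller than the exact radius for large $s$. The loss has a positive density under the exact posterior, so the MFVI ball has probability less than $1-\delta$.

For part 2 of Theorem 3.4, choose $s_1>s_2$ with $\varphi(s_1)<\varphi(s_2)$. Let $\Lambda$ have eigenvalues $s_1,s_2$ and eigenvectors $(1,\pm1)/\sqrt2$. It is realised by $X=\sigma(\Lambda-\alpha I)^{1/2}$. Then $S^*=2I/(s_1+s_2)$, and
$$\operatorname{Tr}(AS^*)-\operatorname{Tr}(A\Sigma)=\frac{(s_1-s_2)\big(\varphi(s_1)-\varphi(s_2)\big)}{s_1+s_2}<0 .$$
Take the direct sum of $m$ copies of this design. By the law of large numbers, the squared MFVI radius divided by $m$ tends to the first trace. Under the exact posterior, the loss divided by $m$ tends in probability to the second trace. The posterior probability of the MFVI ball therefore tends to zero. ∎

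*Proof of Proposition 3.5.* Along the ray $tS$, twice the objective equals $t\operatorname{Tr}(\Lambda S)-P\log t$ plus a constant. Stationarity at $t=1$ gives $\operatorname{Tr}(\Lambda S)=P$. Hence $\operatorname{eig}(\Lambda\Sigma)=(1,\dots,1)\prec\operatorname{eig}(\Lambda S)$, and Theorem 3.2 applies. ∎

### A.5 The guarantee holds asymptotically without conjugacy

*Proof of Theorem 3.6.* We first identify the limit of $q_N$ by a lower semicontinuity argument, in the manner of Wang and Blei (2019). Work in the coordinate $h$, which preserves both variational families, and fix a data sequence for which (R3) holds. Let $J_0$ be the block diagonal part of $J$. Put $\nu=N(0,J^{-1})$ and $\nu_*=N(0,J_0^{-1})$.

By Scheffé's lemma, $\pi_N\to\nu$ in total variation. By optimality and dominated convergence,
$$D_{KL}(q_N\|\pi_N)\le D_{KL}(\nu_*\|\pi_N)\to D_{KL}(\nu_*\|\nu).$$
For every measurable set $U$, the data processing inequality gives
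$$q_N(U)\log\frac1{\pi_N(U)}\le D_{KL}(q_N\|\pi_N)+\log2 .$$
Since $(\pi_N)$ is tight, so is $(q_N)$. Any weak limit point $q$ has independent blocks. Joint lower semicontinuity of KL divergence gives $D_{KL}(q\|\nu)\le D_{KL}(\nu_*\|\nu)$. In particular $q$ has finite second moments, and (1) forces $q=\nu_*$. Thus $q_N\Rightarrow\nu_*$ almost surely.

By (R1), uniformly over bounded $h$ and $h'$,
$$4N\,H^2\big(\theta_0+h/\sqrt N,\ \theta_0+h'/\sqrt N\big)\to(h-h')^\top J(h-h').$$
By (R2), $\sqrt N(\hat\theta_N-\theta_0)$ is bounded in probability. So the law of $4NH^2(\theta,\hat\theta_N)$ under $q_N$ converges weakly, in probability, to that of $\sum_p\lambda_pZ_p^2$, where $\lambda=\operatorname{eig}(JJ_0^{-1})$. This limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. The variational radius $R_N$ therefore satisfies $4NR_N^2\to\tau_\delta(\lambda)$ in probability. For the exact posterior, the same argument gives the limit $\tau_\delta(\mathbf 1)$.

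Since $\sum_p\lambda_p=\operatorname{Tr}(JJ_0^{-1})=P$, we have $\mathbf 1\prec\lambda$. Theorem 3.2 and (16) give
$$\tau_\delta(\mathbf 1)\le\tau_\delta(\lambda)\le z_\delta^2P\le z_\delta^2\,\tau_\delta(\mathbf 1),$$
which proves part 2. Finally, $4NH^2(\theta_0,\hat\theta_N)\Rightarrow\chi_P^2$ by (R1) and (R2). The coverage therefore converges to $\Pr(\chi^2_P\le\tau_\delta(\lambda))\ge1-\delta$. ∎

For the logistic model in Section 3.1, take $\hat\theta_N$ to be the maximum likelihood estimator. Conditions (R1), (R2) and strong consistency are classical. The log-likelihood has second and third derivatives bounded by a constant times $N$. Hence, almost surely, $\log\pi_N(h)-\log\pi_N(0)$ converges locally uniformly to $-h^\top Jh/2$, and is bounded in absolute value by $K(1+\|h\|^2)$. Concavity gives an integrable exponential envelope for $\pi_N(h)/\pi_N(0)$. So $\pi_N(0)$ converges to the Gaussian normalising constant, and (R3) holds.

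### A.6 Cold posteriors and new inputs

*Proof of Corollary 4.1.* The upper bound is Theorem 3.3, and the lower bound follows from (16). For strictness, we use the trace calculation of Odgers et al. (2026). Since $G=\sigma^2(\Lambda-\alpha I)$ and $\operatorname{Tr}(\Lambda S^*)=P$,
$$\operatorname{Tr}(GS^*)-\operatorname{Tr}(G\Sigma)=\sigma^2\alpha\,(\operatorname{Tr}\Sigma-\operatorname{Tr}S^*).$$
By the Schur complement formula, each diagonal block of $\Sigma$ dominates the corresponding block of $S^*$. Equality holds in all blocks only if $\Lambda=\Lambda_0$. So the right side is positive when $\alpha>0$ and $S^*\ne\Sigma$, and the strict case of Theorem 3.2 applies. ∎

*Proof of Corollary 4.2.* Let $\bar\Sigma=\bar\Lambda^{-1}$ and $\bar S=\bar\Lambda_0^{-1}$. Taking block diagonal parts preserves the semidefinite order, so
$$\Sigma\preceq\bar\Sigma/(1-\varepsilon),\qquad\bar S\preceq(1+\varepsilon)S^*.$$
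By (2) and monotonicity of eigenvalues, $r_\delta^2(\Gamma,C)$ is nondecreasing and homogeneous of degree one in $C$. Applying Theorem 3.3 to a design with Gram matrix $N\Gamma$ gives
$$r_\delta^2(\Gamma,\Sigma)\le\frac{r_\delta^2(\Gamma,\bar\Sigma)}{1-\varepsilon}\le\frac{r_\delta^2(\Gamma,\bar S)}{1-\varepsilon}\le\frac{1+\varepsilon}{1-\varepsilon}\,r_\delta^2(\Gamma,S^*).\qquad∎$$

For the statement about Gaussian inputs, let $C$ and $\hat C$ be the population and sample second moments of $(\sqrt N/\sigma)\bar\Lambda^{-1/2}x$. Then $\|C\|\le1$, $\operatorname{Tr}C=d$, and $\bar\Lambda^{-1/2}\Lambda\bar\Lambda^{-1/2}-I=\hat C-C$. Koltchinskii and Lounici (2017) show that, for $t\ge1$ and with probability at least $1-e^{-t}$,
$$\|\hat C-C\|\le K\|C\|\max\Big\{\sqrt{\tfrac rN},\ \tfrac rN,\ \sqrt{\tfrac tN},\ \tfrac tN\Big\},\qquad r=\frac{\operatorname{Tr}C}{\|C\|}.$$
When $d+t\le N$, the right side is at most $K\sqrt{(d+t)/N}$.
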